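\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Vm}{V_{\min}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Complex Track Weights for the Efficiency Correction of Moments in Rotation-Invariant Heavy-Ion Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moments of conserved quantities are usually corrected by giving each track the weight $1/\eps$. We study independent particle losses with a known efficiency $\eps$ that depends on azimuth and has a positive geometric mean. Deleting the positive Fourier harmonics of $\ln\eps$ produces a complex weight, which gives unbiased factorial moments of all orders for every rotation-invariant event ensemble. When the azimuths are independent, the large-sample error of the usual method is that of a uniform detector with the harmonic mean efficiency. The new error is at most that of a uniform detector with the geometric mean efficiency. At the Skellam baseline we also prove a lower bound for arbitrary estimators valid for rotation-invariant ensembles. It shows that the geometric mean cannot be replaced by any larger efficiency as the order of the cumulant grows. For a published model of sector boundaries, the asymptotic variance of $\kappa\sigma^2$ at this baseline falls by a factor of nine.
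\end{abstract}

\section{Introduction}
Higher cumulants of net-baryon, net-charge and net-strangeness numbers grow rapidly with the correlation length of hot nuclear matter~\cite{Stephanov}. For this reason they are central to the search for the QCD critical point in heavy-ion collisions~\cite{STAR,LuoXu}. Their measurement needs very large event samples, and the demand rises steeply when the detector misses particles.

The standard correction for these losses rescales the factorial moments~\cite{BK1,BK2}. Luo~\cite{Luo} combined it with the Delta theorem and obtained error formulae that allow the efficiency to vary over phase space. He found numerically that the error of $\kappa\sigma^2=C_4/C_2$ grows roughly as $\eps^{-2}$. Nonaka, Kitazawa and Esumi~\cite{NKE} made the correction much cheaper to compute, and Luo and Nonaka~\cite{LN} put it in track-by-track form. All these versions give a track the weight $1/\eps$, so that a small region of poor efficiency can dominate the error.

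Si, Zhang and Luo~\cite{SZL} showed that the error drops sharply if an averaged efficiency is used instead. Their justification requires particles to be distributed independently over the averaged region. For an average over azimuth, this excludes flow and other angular correlations. An assumption that survives such correlations is invariance of the event ensemble under rotations about the beam axis. Gulbrandsen and S{\o}gaard~\cite{GS} used it to correct means and covariances, with one factor for each angular separation of a pair. Related pair and multiplet weights are known in spatial statistics and cosmology~\cite{OS,LS,SS}.

In this paper we ask how far the errors of~\cite{Luo} can be reduced by rotation invariance alone. Losses are independent, the efficiency is known, and errors are understood in the limit of many events. The answer involves the harmonic, geometric and arithmetic means $H\le G\le A$ of the efficiency over azimuth.
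\begin{enumerate}
\item If $G>0$, there is a complex single-track weight that gives unbiased factorial moments of all orders for every rotation-invariant ensemble. No real weight other than $1/\eps$ does this (Theorems~\ref{thm:unbiased} and~\ref{thm:class}).
\item For independent azimuths and any multiplicity distribution with finite moments, this weight raises the effective efficiency from $H$ to at least $G$ (Theorem~\ref{thm:error}). The gain can be arbitrarily large. We also bound the error for Poisson multiplicities with flow, and for arbitrary correlations at low efficiency.
\item At the Skellam baseline, no estimator valid for rotation-invariant ensembles keeps an effective efficiency above $G$ by a fixed margin at high order (Theorem~\ref{thm:sharp}). If the symmetry is not assumed, the errors of~\cite{Luo} are already optimal there (Theorem~\ref{thm:lower}).
\end{enumerate}
The analytic tool is classical: it is the outer function that solves Szeg\H{o}'s extremal problem~\cite{Szego}. The idea of using analyticity to change a variance while preserving a mean appears in contour deformation methods for lattice observables~\cite{Detmold}. To our knowledge, neither the complex efficiency correction nor the geometric-mean limit has been given before.

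Section~\ref{sec:corr} constructs the weights and Section~\ref{sec:err} derives their errors. The lower bound is proved in Section~\ref{sec:low}. Section~\ref{sec:num} evaluates the formulae for two detectors, and Section~\ref{sec:sum} summarizes. The appendix shows that the lower bound is attained when the efficiency is bounded away from zero.

\section{Efficiency Correction with Complex Track Weights}\label{sec:corr}
We divide the particles into cells $a=1,\dots,d$ by species, transverse momentum and rapidity. Cell $a$ carries charge $q_a=\pm1$. A particle is a pair $x=(a,\phi)$, where $\phi$ is its azimuth. A produced event $X$ is a finite random collection of particles, and we call its law the \emph{source}. The numbers $N_a$ of particles in the cells are assumed to have finite moments of all orders. A source is \emph{rotation invariant} if it is unchanged when a common angle is added to all azimuths. Flow about a uniformly distributed reaction plane, decays and conservation laws are all compatible with this assumption.

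Each particle is detected independently with a known probability $\eps(x)=\eps_a(\phi)$, where $\eps_a$ is measurable and not almost everywhere zero. The detected particles form the measured event $Y$. The data consist of $n$ independent measured events. We write $\oint$ for the average over an angle, $\hat g(m)=\oint g(\phi)e^{-im\phi}$ for Fourier coefficients, and
\begin{equation}
H_a=\Big(\oint\frac1{\eps_a}\Big)^{-1},\qquad G_a=\exp\oint\ln\eps_a,\qquad A_a=\oint\eps_a .
\end{equation}
In Sections~\ref{sec:corr} and~\ref{sec:err} we assume $G_a>0$. Products and quotients of vectors are taken componentwise. For a multi-index $\alpha$ we put $u^\alpha=\prod u_a^{\alpha_a}$, $\alpha!=\prod\alpha_a!$ and $|\alpha|=\sum\alpha_a$. All series in $u$ are formal.

The factorial moments $F_\alpha$ and factorial cumulants $K_\alpha$ are defined by
\begin{equation}
F(u)=\E\prod_{x\in X}(1+u_{a(x)})=\sum_\alpha F_\alpha\frac{u^\alpha}{\alpha!},\qquad \ln F(u)=\sum_{\alpha\ne0}K_\alpha\frac{u^\alpha}{\alpha!}.
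\end{equation}
The cumulant $C_k$ of the net number $\sum q_aN_a$ is the $k$th derivative of $\ln F(e^{qt}-1)$ at $t=0$. For a track weight $w(x)=w_a(\phi)$, possibly complex, put
\begin{equation}
Z_w(u)=\prod_{y\in Y}\big(1+u_{a(y)}w(y)\big).
\end{equation}
We estimate $F$ by the event average of $Z_w$, taking the real part of each coefficient, and compute all other quantities from this estimate. Independence of the losses gives
\begin{equation}\label{eq:thin}
\E[Z_w(u)\mid X]=\prod_{x\in X}\big(1+u_{a(x)}\eps(x)w(x)\big).
\end{equation}
The method of~\cite{BK2,Luo,NKE,LN} is the choice $w^0=1/\eps$. It makes Eq.~(\ref{eq:thin}) correct for each produced event. For a rotation-invariant source, it is enough to be correct on average over rotations of that event.

Let $\ell_{a,m}$ be the Fourier coefficients of $\ln\eps_a$, and define
\begin{equation}\label{eq:outer}
f_a(z)=\exp\sum_{m\ge1}\ell_{a,m}z^m,\qquad |z|<1 .
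\end{equation}
This is the outer function with boundary modulus $\sqrt{\eps_a/G_a}$. It is bounded and analytic, $f_a(0)=1$, and its boundary values satisfy $|f_a|^2=\eps_a/G_a$ almost everywhere~\cite[Ch.~17]{Rudin}. We write these boundary values as $f_a(\phi)=\sqrt{\eps_a(\phi)/G_a}\,e^{i\psi_a(\phi)}$. The new weight is
\begin{equation}\label{eq:weight}
w^*_a(\phi)=\frac{f_a(\phi)}{\eps_a(\phi)}=\frac{e^{i\psi_a(\phi)}}{\sqrt{G_a\,\eps_a(\phi)}} .
\end{equation}
Equivalently, $1/w_a^*=\exp\sum_{m\le0}\ell_{a,m}e^{im\phi}$, with the series summed in the Abel sense. It satisfies
\begin{equation}\label{eq:three}
\eps w^*=f,\qquad \eps|w^*|^2=1/G,\qquad \eps(w^*)^2=e^{2i\psi}/G .
\end{equation}
A rotation-invariant source almost surely has no particle in a given null set of azimuths, so such sets can be ignored.

\begin{theorem}\label{thm:unbiased}
If all $G_a>0$, then $\E Z_{w^*}(u)=F(u)$ for every rotation-invariant source.
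\end{theorem}
\begin{proof}
Since $\eps|w^*|=|f|$ is bounded, every coefficient of $Z_{w^*}$ is integrable. By Eq.~(\ref{eq:thin}) and rotation invariance,
\[
\E Z_{w^*}(u)=\E\oint\prod_{(a,\phi)\in X}\big(1+u_af_a(\phi+\theta)\big),
\]
where the average is over $\theta$. For fixed $X$, each coefficient of the product is the boundary value at $z=e^{i\theta}$ of a bounded analytic function of $z$. Its average equals its value at $z=0$. There every $f_a$ equals $1$, and the product becomes $\prod_{x\in X}(1+u_{a(x)})$.
\end{proof}

The track-by-track formulae of~\cite{LN} can thus be used as they stand, with $\sum_y q_{a(y)}^r\,w^*(y)^s$ in place of $\sum_y q_{a(y)}^r/\eps(y)^s$. The cost remains linear in the number of tracks. Taking the real part only in the final cumulants changes them by a term of order $1/n$ in probability. For a binned efficiency, where $\ln\eps_a$ jumps by $\Delta_l$ at $\phi_l$, summing Eq.~(\ref{eq:outer}) gives
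\begin{equation}
\psi_a(\phi)=\frac1{2\pi}\sum_l\Delta_l\ln\Big|\sin\frac{\phi-\phi_l}2\Big| .
\end{equation}

The next result shows that complex values are necessary. It also shows that $w^*$ minimizes the second moment $\oint\eps_a|w_a|^2$ among unbiased weights.

\begin{theorem}\label{thm:class}
Suppose that $G_a>0$ and $\oint\eps_a|w_a|^2<\infty$ for all $a$, and that $\E Z_w=F$ for every rotation-invariant source. Then $\oint\eps_a|w_a|^2\ge1/G_a$ for all $a$. If $w$ is real, then $w=1/\eps$ almost everywhere.
\end{theorem}
\begin{proof}
Put $g_a=\eps_aw_a$, which is square integrable. A source with one uniformly distributed particle gives $\hat g_a(0)=1$.

Now take $j$ particles in cells $a_1,\dots,a_j$, with joint azimuthal density $1+\cos(\chi+\sum m_i\phi_i)$ relative to the uniform law. Here the integers $m_i$ sum to zero and are not all zero, so the source is rotation invariant. The coefficient of degree $j$ in $\E Z_w=F$ gives
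\[
e^{i\chi}\prod_i\hat g_{a_i}(-m_i)+e^{-i\chi}\prod_i\hat g_{a_i}(m_i)=0 .
\]
This holds for every $\chi$, so both products vanish. If $\hat g_a(m)\ne0$ and $\hat g_{a'}(-m')\ne0$ with $m,m'>0$, we obtain a contradiction by taking $m'$ copies of $(a,m)$ and $m$ copies of $(a',-m')$.

Hence, after conjugating $w$ if necessary, no $g_a$ has a negative harmonic. A real $g_a$ must then equal $1$. In general $g_a$ lies in the Hardy space of the disc, and so $\oint\ln|g_a|\ge\ln|\hat g_a(0)|=0$~\cite[Ch.~17]{Rudin}. As in Szeg\H{o}'s problem, Jensen's inequality gives
\[
\oint\frac{|g_a|^2}{\eps_a}\ge\exp\oint\ln\frac{|g_a|^2}{\eps_a}\ge\frac1{G_a}.\qedhere
\]
\end{proof}

\section{Error Estimation for the Corrected Moments}\label{sec:err}
\subsection{General Error Formula}
Let $\Phi$ be a function of finitely many $K_\alpha$, continuously differentiable near their true values. Examples are $C_k$ and ratios of cumulants with nonzero denominator. Define numbers $h_\alpha$ and a linear functional $\cL$ on series by
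\begin{equation}
h_\alpha=\alpha!\,\frac{\partial\Phi}{\partial K_\alpha},\qquad h_0=0,\qquad \cL[u^\alpha]=h_\alpha .
\end{equation}
A small change $\delta F$ changes $\Phi$ by $\cL[\delta F/F]$ to first order. For $\Phi=C_k$,
\begin{equation}\label{eq:hk}
h_\alpha=\partial_t^k\prod_a(e^{q_at}-1)^{\alpha_a}\Big|_{t=0},
\end{equation}
which vanishes for $|\alpha|>k$ and equals $\pm k!$ for $|\alpha|=k$.

Suppose that $\E Z_w=F$ and that the coefficients of $Z_w$ are square integrable. By the central limit theorem and the Delta theorem, $\sqrt n(\hat\Phi-\Phi)$ tends to a centred normal law with variance
\begin{equation}\label{eq:V}
V_w=\E(\re D_w)^2=\tfrac12\E|D_w|^2+\tfrac12\re\E D_w^2\le\E|D_w|^2,\qquad D_w=\cL[Z_w/F].
\end{equation}
The statistical error is $\sqrt{V_w/n}$. We write $V_0$ and $V_*$ for the weights $w^0$ and $w^*$, so that $V_0/n$ is the variance computed in~\cite{Luo}.

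For two weights $w,w'$, independence of the losses gives
\begin{equation}\label{eq:kernel}
\E[D_wD_{w'}]=\cL_u\cL_{u'}\left[\frac{\E\prod_{x\in X}\big(1+u_a\eps w+u_a'\eps w'+u_au_a'\eps ww'\big)}{F(u)F(u')}\right],
\end{equation}
where $a,\eps,w,w'$ are evaluated at $x$. The same product formula with $w=w'=|w^*|$, together with Eq.~(\ref{eq:three}), shows that the coefficients of $Z_{w^*}$ are square integrable. Thus Eqs.~(\ref{eq:V}) and~(\ref{eq:kernel}) give a finite $V_*$ for every rotation-invariant source, even when $H_a=0$.

\subsection{Error Formula for Independent Azimuths}
For a given source, define the polynomial
\begin{equation}\label{eq:U}
U(b)=\cL_u\cL_{u'}\left[\frac{F(u+u'+b\,uu')}{F(u)F(u')}\right],\qquad b=(b_1,\dots,b_d).
\end{equation}
By Eq.~(\ref{eq:kernel}), $U(b)$ is the value of $V_0$ for a detector with uniform efficiencies $1/b_a$. Writing $1+u+u'+buu'=(1+u)(1+u')+(b-1)uu'$ and expanding gives
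\[
U(b)=\sum_\alpha(b-1)^\alpha\,\E\left[\prod_a\binom{N_a}{\alpha_a}\Big(\cL\big[u^\alpha(1+u)^{N-\alpha}/F\big]\Big)^2\right].
\]
So $U$ is nondecreasing in each variable when all $b_a\ge1$.

\begin{theorem}\label{thm:error}
Suppose that, given the numbers $N_a$, the azimuths are independent and uniform. If all $H_a>0$, then $V_0=U(1/H)$. If all $G_a>0$, then
\begin{equation}\label{eq:main}
V_*=\tfrac12U(1/G)+\tfrac12\re U(\gamma/G)\le U(1/G),\qquad\text{where }\gamma_a=\oint e^{2i\psi_a}.
\end{equation}
\end{theorem}
\begin{proof}
Average each factor in Eq.~(\ref{eq:kernel}) over its own azimuth. Each of the weights $w^0$, $w^*$, $\overline{w^*}$ has $\oint\eps w=1$. For any two of them we therefore get $\E[D_wD_{w'}]=U(\oint\eps ww')$. The argument of $U$ is $1/H$ for the pair $(w^0,w^0)$. By Eq.~(\ref{eq:three}), it is $1/G$ for $(w^*,\overline{w^*})$ and $\gamma/G$ for $(w^*,w^*)$. Now apply Eq.~(\ref{eq:V}).
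\end{proof}

Independence is used here only to evaluate the error. By Theorem~\ref{thm:unbiased}, the correction remains valid without it.

If the $N_a$ are independent Poisson variables with means $\mu_a>0$, the net number has a Skellam distribution (a Poisson distribution if only one charge occurs). Then $F(u)=e^{\mu\cdot u}$, and Eq.~(\ref{eq:U}) becomes
\begin{equation}\label{eq:UP}
U(b)=\sum_\alpha\frac{h_\alpha^2\mu^\alpha}{\alpha!}\,b^\alpha .
\end{equation}

\subsection{Error Bounds with Azimuthal Correlations}
We first allow flow with any number of fluctuating harmonics. Let $p_a(\phi)\ge0$ be random profiles with $\oint p_a=1$ and a rotation-invariant joint law. Given the profiles, let $X$ be a Poisson process with intensity $\mu_ap_a(\phi)\,d\phi/2\pi$. The flow coefficients are $|\hat p_a(m)|$. The $N_a$ remain independent Poisson variables, so Eq.~(\ref{eq:UP}) holds.

\begin{proposition}\label{prop:flow}
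For this source, suppose that $G_a>0$ and $\sum_{m\ge1}|\hat p_a(m)|^2\le v^2$ almost surely for all $a$. Then
\[
V_*\le U\Big(\frac{1+\eta}G\Big),\qquad \eta=\frac{v^2}{\ln2}\sum_a\mu_a(A_a-G_a).
\]
\end{proposition}
\begin{proof}
Put $\nu=\mu/G$ and
\[
\xi_a=\mu_a\Big(\oint p_af_a-1\Big)=\mu_a\sum_{m\ge1}\hat f_a(m)\hat p_a(-m).
\]
Conditionally on the profiles, the bracket in Eq.~(\ref{eq:kernel}) for the pair $(w^*,\overline{w^*})$ is $\exp(\xi\cdot u+\bar\xi\cdot u'+\sum\nu_au_au_a')$. Therefore
\begin{equation}\label{eq:flow}
\E|D_{w^*}|^2=\sum_\alpha\frac{\nu^\alpha}{\alpha!}\,\E\Big|h_\alpha+\sum_{\beta\ne0}h_{\alpha+\beta}\frac{\xi^\beta}{\beta!}\Big|^2 .
\end{equation}
When the profiles are rotated, each $\xi_a$ becomes an absolutely convergent Fourier series in the rotation angle, with only positive frequencies. Hence $\E\xi^\beta=0$ for $\beta\ne0$, and the cross term with $h_\alpha$ vanishes.

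Parseval's identity gives $\sum_{m\ge1}|\hat f_a(m)|^2=A_a/G_a-1$, so $|\xi_a|^2\le\mu_a^2v^2(A_a/G_a-1)$. If $\eta=0$, then $\xi=0$ and we are done. Otherwise $\sum_a|\xi_a|^2/(\eta\nu_a)\le\ln2$, and the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{\beta\ne0}h_{\alpha+\beta}\frac{\xi^\beta}{\beta!}\Big|^2
\le\Big(e^{\sum_a|\xi_a|^2/(\eta\nu_a)}-1\Big)\sum_{\beta\ne0}h_{\alpha+\beta}^2\frac{(\eta\nu)^\beta}{\beta!}
\le\sum_{\beta\ne0}h_{\alpha+\beta}^2\frac{(\eta\nu)^\beta}{\beta!}.
\]
Thus Eq.~(\ref{eq:flow}) is at most $\sum_{\alpha,\beta}h_{\alpha+\beta}^2\nu^\alpha(\eta\nu)^\beta/(\alpha!\beta!)$. By the binomial theorem this equals $U((1+\eta)/G)$.
\end{proof}

At low efficiency no model for the correlations is needed.

\begin{proposition}\label{prop:low}
Let $\eps$ be bounded away from zero, with geometric means $G_a$, and consider the detector with efficiency $\tau\eps$. For every rotation-invariant source and $\Phi=C_k$,
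\[
\limsup_{\tau\to0}\tau^kV_*\le\lim_{\tau\to0}\tau^kU\Big(\frac1{\tau G}\Big)\le\lim_{\tau\to0}\tau^kV_0 .
\]
\end{proposition}
\begin{proof}
The functions $f_a$ do not depend on $\tau$. In Eq.~(\ref{eq:kernel}), each factor $1/\tau$ comes with a factor $u_au'_a$, and $\cL$ annihilates all degrees above $k$. Using Eq.~(\ref{eq:hk}), and summing over the $k$-element subsets $B$ of $X$, we find
\[
\tau^kV_0\to(k!)^2\,\E\sum_B\prod_{x\in B}\frac1{\eps(x)},\qquad
\tau^k\E|D_{w^*}|^2\to(k!)^2\,\E\sum_B\prod_{x\in B}\frac1{G_{a(x)}} .
\]
The second limit is also that of $\tau^kU(1/(\tau G))$. In the first, average each product over a common rotation. By Jensen's inequality the average is at least the corresponding product in the second.
\end{proof}

We do not claim that $V_*\le V_0$ for every source at every efficiency. Both estimators are consistent, however, and the affine combination of the two with least variance is at least as precise as either.

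\section{Lower Bound for Arbitrary Estimators}\label{sec:low}
\subsection{Lower Bound at Fixed Order}
We now allow any function $T_n$ of the $n$ measured events, including unfolding and likelihood methods. We also allow $G_a=0$. The \emph{Skellam baseline} $P_0$ is the Poisson process with intensity $\rho=\mu_a\,d\phi/2\pi$, where all $\mu_a>0$. The numbers $h_\alpha$ are evaluated at $P_0$ and are assumed not all zero.

For $j=|\alpha|$ particles, of which $\alpha_a$ lie in cell $a$, define
\begin{equation}\label{eq:J}
\bar\eps_\alpha(\phi_1,\dots,\phi_j)=\oint\prod_{i=1}^j\eps_{a_i}(\phi_i+\theta),\qquad
J_\alpha=\oint\!\cdots\!\oint\frac1{\bar\eps_\alpha},\qquad
\Vm=\sum_\alpha\frac{h_\alpha^2\mu^\alpha}{\alpha!}J_\alpha .
\end{equation}
The first average is over $\theta$ and the second is over all $\phi_i$. We use the convention $0\cdot\infty=0$. For $j=2$, $\bar\eps_\alpha$ is the continuous form of the overlap factor in~\cite{GS}.

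Choose $r_n\to0$ with $\sqrt n\,r_n\to\infty$. Let $\mathcal P_n$ be the set of rotation-invariant sources $P$ with $|dP/dP_0-1|\le r_n$. Let $\mathcal N$ denote a standard normal variable.

\begin{theorem}\label{thm:lower}
For every sequence of estimators $T_n$ and every $c>0$,
\begin{equation}\label{eq:lam}
\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}P\big(\sqrt n\,|T_n-\Phi(P)|>c\big)\ge\Pr\big(\sqrt{\Vm}\,|\mathcal N|>c\big).
\end{equation}
If rotation invariance is dropped from the definition of $\mathcal P_n$, the same holds with $U(1/H)$ in place of $\Vm$. An infinite variance makes the right side equal to $1$.
\end{theorem}

In particular, an error bar $c/\sqrt n$ with $c<\sqrt{\Vm}$ cannot keep the one-standard-deviation coverage of about $68\%$ on $\mathcal P_n$. The densities in $\mathcal P_n$ tend to $1$ uniformly, so by Lindeberg's theorem the normal limits of Section~\ref{sec:err} hold uniformly on $\mathcal P_n$. The upper and lower bounds therefore refer to the same criterion.

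We use the local asymptotic minimax theorem of H\'ajek and Le Cam in the following form~\cite[Thm.~8.11]{vdV}. Let a one-parameter model be differentiable in quadratic mean at $t=0$, with Fisher information $\mathcal I>0$, and let $\vartheta(t)$ be differentiable at $0$. Then, for all estimators $T_n$,
\begin{equation}\label{eq:HL}
\sup_{\mathcal T}\liminf_{n\to\infty}\max_{t\in\mathcal T}{\Pr}_{t/\sqrt n}\big(\sqrt n\,|T_n-\vartheta(t/\sqrt n)|>c\big)\ge\Pr\big(|\vartheta'(0)\,\mathcal N|>c\sqrt{\mathcal I}\big),
\end{equation}
where $\mathcal T$ runs over finite sets of real numbers.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All expectations are under $P_0$. For a bounded symmetric function $g$ of $j\ge1$ particles, the multiple Poisson integral is
\begin{equation}\label{eq:I}
I_j^X(g)=\sum_{l=0}^j(-1)^{j-l}\binom jl\sum_{x_1,\dots,x_l\in X}^{\ne}\int g(x_1,\dots,x_j)\,\rho(dx_{l+1})\cdots\rho(dx_j).
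\end{equation}
The inner sum is over ordered tuples of distinct particles. These variables have mean zero and satisfy~\cite[Ch.~12]{LP}
\begin{equation}\label{eq:iso}
\E[I_j^X(g)I_l^X(g')]=\delta_{jl}\,j!\int gg'\,d\rho^j .
\end{equation}
Define $I_j^Y$ in the same way, using $Y$ and its intensity $\eps\rho$. The lost particles form a Poisson process of intensity $(1-\eps)\rho$, independent of $Y$. Averaging Eq.~(\ref{eq:I}) over them replaces $-\rho$ by $(1-\eps)\rho-\rho=-\eps\rho$ in each argument. Hence
\begin{equation}\label{eq:cond}
\E[I_j^X(g)\mid Y]=I_j^Y(g).
\end{equation}

Let $h_j$ and $\bar\eps_j$ be the functions of $j$ particles that equal $h_\alpha$ and $\bar\eps_\alpha$ on tuples with cell counts $\alpha$. Multiplying out the two series gives
\[
D:=\cL\Big[e^{-\mu\cdot u}\prod_{x\in X}(1+u_{a(x)})\Big]=\sum_{j\ge1}\frac1{j!}I_j^X(h_j).
\]
For $\delta>0$ put
\[
s=\sum_{j\ge1}\frac1{j!}I_j^X\Big(\frac{h_j}{\bar\eps_j+\delta}\Big),\qquad
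L_\delta=\sum_{j\ge1}\frac1{j!}\int\frac{h_j^2}{\bar\eps_j+\delta}\,d\rho^j .
\]
These sums are finite, and $s$ is a rotation-invariant function of $X$. Equation~(\ref{eq:iso}) gives $\E[sD]=L_\delta$. Equations~(\ref{eq:iso}) and~(\ref{eq:cond}), followed by an average over rotations, give
\begin{equation}\label{eq:info}
\E\big(\E[s\mid Y]\big)^2=\sum_j\frac1{j!}\int\frac{h_j^2\prod_i\eps(x_i)}{(\bar\eps_j+\delta)^2}\,d\rho^j
=\sum_j\frac1{j!}\int\frac{h_j^2\,\bar\eps_j}{(\bar\eps_j+\delta)^2}\,d\rho^j\le L_\delta .
\end{equation}
This quantity is positive, because the mean of $\bar\eps_\alpha$ is $A^\alpha>0$.

Clip $s$ to $[-R,R]$ and subtract the mean. The result $s_R$ is bounded and rotation invariant, and it tends to $s$ in mean square as $R\to\infty$. For small $t$ consider the source $P_t=(1+ts_R)P_0$. For each fixed $t$, the source $P_{t/\sqrt n}$ belongs to $\mathcal P_n$ once $n$ is large.

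The derivative of $\Phi(P_t)$ at $0$ is $\E[s_RD]$. The law of the measured event has density $1+t\,\E[s_R\mid Y]$ relative to its law at $t=0$. Since this score is bounded, the model is differentiable in quadratic mean, with $\mathcal I=\E(\E[s_R\mid Y])^2$, which is positive for large $R$. Equation~(\ref{eq:HL}) now gives Eq.~(\ref{eq:lam}) with $(\E[s_RD])^2/\mathcal I$ in place of $\Vm$. By Eq.~(\ref{eq:info}), the limit of this ratio as $R\to\infty$ is at least $L_\delta$. Finally, $L_\delta\uparrow\Vm$ as $\delta\downarrow0$.

If $P_t$ need not be rotation invariant, repeat the argument with $\prod_i\eps(x_i)$ in place of $\bar\eps_j$. Then $J_\alpha$ is replaced by $H^{-\alpha}$, and Eq.~(\ref{eq:UP}) gives $U(1/H)$.
\end{proof}

\subsection{The Geometric Mean at High Order}
The constants $J_\alpha$ depend on the shape of the efficiency map. Their exponential growth depends only on its geometric means.

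\begin{lemma}\label{lem:J}
One has $A^{-\alpha}\le J_\alpha\le G^{-\alpha}$. If $G'_a>G_a$ for every $a$, then $J_\alpha>(G')^{-\alpha}$ for all sufficiently large $|\alpha|$. If all $G_a>0$ and $c_0=\sum_{m\ne0}\max_a|\ell_{a,m}|$ is finite, then $J_\alpha\ge e^{-c_0\sqrt{|\alpha|}}G^{-\alpha}$ for every $\alpha$.
\end{lemma}
\begin{proof}
Jensen's inequality in $\theta$ gives $\bar\eps_\alpha\ge G^\alpha$, and hence $J_\alpha\le G^{-\alpha}$. Jensen's inequality in the $\phi_i$ gives $J_\alpha\ge A^{-\alpha}$.

For the other claims, take real functions $g_a$ with mean zero and absolutely convergent Fourier series. Put
\[
R_a=\oint\eps_ae^{-g_a},\qquad c=\sum_{m\ne0}\max_a|\hat g_a(m)| .
\]
Let $\phi_1,\dots,\phi_j$ be independent and uniform, where $j=|\alpha|$. Then $\bar\eps_\alpha\le e^{\Xi}\,W$, with
\[
\Xi=\max_\theta\sum_{l=1}^jg_{a_l}(\phi_l+\theta),\qquad W=\oint\prod_{l=1}^j\big(\eps_{a_l}e^{-g_{a_l}}\big)(\phi_l+\theta).
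\]
We have $\E W=R^\alpha$. For each $m\ne0$ the variables $e^{im\phi_l}$ are orthonormal, so
\[
\E\,\Xi\le\sum_{m\ne0}\E\Big|\sum_l\hat g_{a_l}(m)e^{im\phi_l}\Big|\le c\sqrt j .
\]
Two more applications of Jensen's inequality give
\begin{equation}\label{eq:Jlow}
\ln J_\alpha\ge-\E\ln\bar\eps_\alpha\ge-\E\,\Xi-\ln\E W\ge-c\sqrt j-\ln R^\alpha .
\end{equation}
The last claim follows by taking $g_a=\ln(\eps_a/G_a)$.

For general $\eps_a$, consider the bounded function $g_a=\ln(\eps_a+\delta)-\oint\ln(\eps_a+\delta)$. It gives $R_a\le\exp\oint\ln(\eps_a+\delta)$, and this bound decreases to $G_a$ as $\delta\downarrow0$. The Fej\'er means of $g_a$ have mean zero and converge to $g_a$ boundedly almost everywhere. We can therefore choose trigonometric polynomials $g_a$ with $R_a<G'_a$ for all $a$. For this choice, Eq.~(\ref{eq:Jlow}) gives
\[
\ln\big(J_\alpha(G')^\alpha\big)\ge j\min_a\ln(G'_a/R_a)-c\sqrt j,
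\]
which is positive for large $j$.
\end{proof}

\begin{theorem}\label{thm:sharp}
At the Skellam baseline, $U(1/A)\le\Vm\le U(1/G)$ for every $\Phi$. In addition:
\begin{enumerate}
\item[(a)] If $G'_a>G_a$ for every $a$, there is a $k_0$, depending on $\eps$, $\mu$ and $G'$, such that $\Vm>U(1/G')$ for $\Phi=C_k$ and all $k\ge k_0$.
\item[(b)] If all $G_a>0$, $c_0<\infty$, and $\Phi$ involves only orders $|\alpha|\le k$, then
\[
\Vm\ge e^{-c_0\sqrt k}\,U(1/G)\ge e^{-c_0\sqrt k}\,V_* .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion and (b) follow by comparing Eqs.~(\ref{eq:UP}) and~(\ref{eq:J}) term by term, using Lemma~\ref{lem:J} and Theorem~\ref{thm:error}.

For (a), choose $j_0\ge2$ such that $J_\alpha>(G')^{-\alpha}$ whenever $|\alpha|\ge j_0$. In
\[
\Vm-U(1/G')=\sum_\alpha\frac{h_\alpha^2\mu^\alpha}{\alpha!}\big(J_\alpha-(G')^{-\alpha}\big),
\]
only the finitely many terms with $|\alpha|<j_0$ can be negative. Expanding Eq.~(\ref{eq:hk}) in exponentials shows that $|h_\alpha|\le2^{|\alpha|}|\alpha|^k$. The negative terms thus have total size $O((j_0-1)^{2k})$. For $\alpha=(j_0,0,\dots,0)$, the same expansion gives $|h_\alpha|/j_0^k\to1$. This one term is eventually at least a positive constant times $j_0^{2k}$, so the sum is positive for large $k$.
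\end{proof}

At the baseline, the weight $w^*$ therefore does at least as well as a uniform detector of efficiency $G$ at every order. By Theorems~\ref{thm:lower} and~\ref{thm:sharp}(a), no estimator can do the same for efficiencies larger than $G$ in every cell. This holds for each individual efficiency map.

\section{Numerical Comparison for the Skellam Distribution}\label{sec:num}
Following~\cite{Luo}, we take one cell of protons and one of anti-protons, with $\mu_1=6$, $\mu_2=3$ and a common efficiency. The net-proton cumulants are
\begin{align*}
C_1&=K_{10}-K_{01},\qquad C_2=K_{10}+K_{01}+K_{20}-2K_{11}+K_{02},\\
C_3&=C_1+3(K_{20}-K_{02})+K_{30}-3K_{21}+3K_{12}-K_{03},\\
C_4&=C_2+6(K_{20}+K_{02})+6(K_{30}-K_{21}-K_{12}+K_{03})\\
&\quad+K_{40}-4K_{31}+6K_{22}-4K_{13}+K_{04}.
\end{align*}
With $b_1=b_2=b$, Eq.~(\ref{eq:UP}) gives
\begin{equation}\label{eq:polys}
\begin{aligned}
\sigma^2/M=C_2/C_1:&\quad U(b)=8b+18b^2,\\
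S\sigma=C_3/C_2:&\quad U(b)=(8b+720b^2+4374b^3)/81,\\
\kappa\sigma^2=C_4/C_2:&\quad U(b)=40b^2+792b^3+1944b^4.
\end{aligned}
\end{equation}
For a uniform detector of low efficiency, the errors thus grow as $\eps^{-1}$, $\eps^{-3/2}$ and $\eps^{-2}$. The exponents fitted in~\cite{Luo} are $0.89$, $1.65$ and $2.06$; see also~\cite{LuoXu}.

\emph{Detector I} has the smooth profile $\eps=0.5+0.4\cos m\phi=0.4\,|1+\frac12e^{im\phi}|^2$, for an integer $m\ge1$. Here $(H,G,A)=(0.3,0.4,0.5)$, $f=1+\frac12e^{im\phi}$ and $\gamma=\oint f/\bar f=3/4$.

\emph{Detector II} has the most non-uniform of the azimuthal profiles used in~\cite{SZL} to model twelve sector boundaries, scaled to $A=0.7$. The efficiency is $\eps_-=0.14$ on one third of the circle and $\eps_+=0.98$ on the rest. Then $H=0.98/3\approx0.327$ and $G=0.98/7^{1/3}\approx0.512$. The mean value property gives $\oint f^2=\oint\bar f^{-2}=1$, that is, $\oint\eps e^{2i\psi}=G$ and $\oint e^{2i\psi}/\eps=1/G$. Since $\eps+\eps_-\eps_+/\eps=\eps_-+\eps_+$, we obtain
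\[
\frac\gamma G=\frac{1+\eps_-\eps_+/G^2}{\eps_-+\eps_+}\approx1.360 .
\]

\begin{table}[htbp]
\centering
\begin{tabular}{llccc}
\hline
Detector&Quantity&Weight $1/\eps$&Weight $w^*$&Lower bound\\
\hline
I&$\sigma^2/M$&0.0151&0.0103&0.0094\\
&$S\sigma$&0.0458&0.0254&0.0216\\
&$\kappa\sigma^2$&0.519&0.243&0.194\\
\hline
II&$\sigma^2/M$&0.0139&0.0080&0.0069\\
&$S\sigma$&0.0404&0.0171&0.0133\\
&$\kappa\sigma^2$&0.440&0.147&0.102\\
\hline
\end{tabular}
\caption{Asymptotic errors $\sqrt{V/n}$ at the Skellam baseline for $n=10^6$, evaluated from Theorem~\ref{thm:error} and Eq.~(\ref{eq:polys}). The last column uses the bound $\Vm\ge U(1/A)$.}\label{tab}
\end{table}

Table~\ref{tab} lists the errors. For $\kappa\sigma^2$, the complex weights reduce the variance by a factor of $4.6$ for Detector~I and $9.0$ for Detector~II. No method valid for rotation-invariant sources can reduce these two errors by more than a further $21\%$ and $31\%$, respectively.

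The gain vanishes for a uniform detector, and it is unbounded over all detectors. For $\eps=(1+\lambda\cos m\phi)/2$ one has $H=\frac12\sqrt{1-\lambda^2}$ and $G=\frac14(1+\sqrt{1-\lambda^2})$. As $\lambda\to1$, the variance $V_0$ diverges while $V_*\le U(4)$.

\section{Summary}\label{sec:sum}
We have given a complex track weight that corrects factorial moments of every order without bias for all rotation-invariant sources. It fits into the existing track-by-track formulae. For independent azimuths, it raises the efficiency that governs the statistical error from the harmonic mean to at least the geometric mean. At the Skellam baseline, the geometric mean is the limit for all estimators as the order grows. At a fixed order some further gain can remain, and the appendix obtains it with multiplet weights when the efficiency is bounded away from zero.

The method requires independent losses, a known azimuthal efficiency map, and rotation invariance of the sample after event selection. It also requires $G_a>0$, which excludes a completely dead arc. The error formulae are limits for many events at fixed order.

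\appendix
\section{Attainment of the Lower Bound}
The following estimator applies the overlap correction of~\cite{OS,GS} to connected correlations, in the manner of~\cite{LS,SS}. We include it to show that the constant in Theorem~\ref{thm:lower} is exact.

\begin{proposition}
Let $\eps$ be bounded away from zero. There are estimators of the $K_\alpha$ that are unbiased for $n\ge|\alpha|$ for every rotation-invariant source, and for which the resulting estimator of $\Phi$ is asymptotically normal at $P_0$ with variance $\Vm/n$.
\end{proposition}
\begin{proof}
Let $\Lambda_l$ be the $l$th factorial moment measure of $Y$. The $j$th factorial cumulant measure is
\[
\Gamma^Y_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\Lambda_{|B|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ and each factor acts on the variables in its block. Independent losses give $\Gamma_j^Y=\prod_i\eps(x_i)\,\Gamma_j^X$, and $\Gamma_j^X$ is rotation invariant. Let $1_\alpha$ be the indicator of tuples with cell counts $\alpha$, and put $g=1_\alpha/\bar\eps_j$ with $j=|\alpha|$. Averaging over rotations gives
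\[
\int g\,d\Gamma_j^Y=\int1_\alpha\,d\Gamma^X_j=\frac{j!}{\alpha!}K_\alpha .
\]
The term belonging to $\pi$ on the left is the expectation of a function of $|\pi|$ independent events. Estimate it by the average over all ordered choices of distinct events. This is an unbiased U-statistic, and its kernel is square integrable because $g$ is bounded. By Hoeffding's theorem~\cite[Thm.~12.3]{vdV}, its error is the event average of its one-event projection, up to $o(n^{-1/2})$ in probability. That projection is the sum, over the arguments of the kernel, of the centred conditional expectation given that argument.

At $P_0$ we have $\Lambda_l=(\eps\rho)^l$. Consider the terms of the projection in which the variables in a nonempty set $B$ are summed over the given event and the other $r=j-|B|$ variables are integrated. Their total coefficient is $\sum_{\pi'}(-1)^{|\pi'|}|\pi'|!$, summed over partitions $\pi'$ of an $r$-element set. This is the $r$th derivative of $1/(1+(e^t-1))=e^{-t}$ at $0$, namely $(-1)^r$. Comparison with Eq.~(\ref{eq:I}) shows that the centred projection is $I_j^Y(g)$.

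By the Delta theorem, the estimator of $\Phi$ then has the linear term $\sum_jI_j^Y(h_j/\bar\eps_j)/j!$. Its variance is given by the two equalities in Eq.~(\ref{eq:info}) with $\delta=0$, and so it equals $\Vm$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Stephanov} M. A. Stephanov, Phys. Rev. Lett. \textbf{102}, 032301 (2009).
\bibitem{STAR} L. Adamczyk \emph{et al.} (STAR Collaboration), Phys. Rev. Lett. \textbf{112}, 032302 (2014).
\bibitem{LuoXu} X. Luo and N. Xu, Nucl. Sci. Tech. \textbf{28}, 112 (2017), arXiv:1701.02105.
\bibitem{BK1} A. Bzdak and V. Koch, Phys. Rev. C \textbf{86}, 044904 (2012), arXiv:1206.4286.
\bibitem{BK2} A. Bzdak and V. Koch, \emph{Local efficiency corrections to higher order cumulants}, Phys. Rev. C \textbf{91}, 027901 (2015), arXiv:1312.4574.
\bibitem{Luo} X. Luo, \emph{Unified description of efficiency correction and error estimation for moments of conserved quantities in heavy-ion collisions}, Phys. Rev. C \textbf{91}, 034907 (2015), arXiv:1410.3914.
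\bibitem{NKE} T. Nonaka, M. Kitazawa and S. Esumi, \emph{More efficient formulas for efficiency correction of cumulants and effect of using averaged efficiency}, Phys. Rev. C \textbf{95}, 064912 (2017), arXiv:1702.07106.
\bibitem{LN} X. Luo and T. Nonaka, \emph{Efficiency correction for cumulants of multiplicity distributions based on track-by-track efficiency}, Phys. Rev. C \textbf{99}, 044917 (2019), arXiv:1812.10303.
\bibitem{SZL} F. Si, Y. Zhang and X. Luo, \emph{Effect of non-uniform efficiency on higher-order cumulants in heavy-ion collisions}, arXiv:2105.13128.
\bibitem{GS} K. Gulbrandsen and C. S{\o}gaard, \emph{Method for high accuracy multiplicity correlation measurements}, arXiv:1408.3391.
\bibitem{OS} J. Ohser and D. Stoyan, Biom. J. \textbf{23}, 523 (1981).
\bibitem{LS} S. D. Landy and A. S. Szalay, Astrophys. J. \textbf{412}, 64 (1993).
\bibitem{SS} I. Szapudi and A. S. Szalay, Astrophys. J. \textbf{494}, L41 (1998).
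\bibitem{Szego} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications} (University of California Press, 1958).
\bibitem{Detmold} W. Detmold, G. Kanwar, M. L. Wagman and N. C. Warrington, \emph{Path integral contour deformations for noisy observables}, Phys. Rev. D \textbf{102}, 014514 (2020), arXiv:2003.05914.
\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed. (McGraw-Hill, 1987).
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics} (Cambridge University Press, 1998).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017).
\end{thebibliography}

\end{document}
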